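# A Short Proof of the Worst-Case Error of a Majority Vote of Dependent Labelers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mazzetto, Sam, Park, Upfal and Bach determined the largest error that a majority vote can have when only the error rates and pairwise differences of its labelers are known. Their answer is a linear program in general and a closed formula for three labelers. We prove the formula without a linear program and without solving any equations. It is the minimum of one union bound and three triangle inequalities, and a single flip of the labelers turns one of these four bounds into an equality. We also give complete proofs of their linear programming characterizations for any odd number of labelers.

## 1 INTRODUCTION

Weak supervision replaces hand-labeled training data with the votes of imperfect classifiers, called *labelers*. These labelers often fail on the same inputs, so a guarantee that assumes independent errors can be misleading. Mazzetto et al. (2021) avoid this assumption by computing the worst-case error of a majority vote from two observable quantities: how often each labeler is wrong, and how often each pair disagrees.

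Their main theorem evaluates this worst case exactly. It has two parts. Their Proposition 4 rewrites the problem as a linear program, essentially by unfolding definitions. Their Proposition 5 solves the problem for three labelers, and the resulting formula is the basis of their Performance-Guaranteed Majority Vote. The computation lies in the second part, and that is the part we simplify.

One example contains the whole idea. Suppose that three labelers err independently, each with probability $1/4$, so that their majority errs with probability $10/64$. Take the inputs on which all three are wrong, which have mass $1/64$. For each labeler, take also a mass $1/64$ of inputs on which it alone is wrong. Now flip all three labelers on these four pieces. No disagreement changes, and each labeler is repaired on two pieces and spoiled on two. The majority, however, is repaired on one piece and spoiled on three, so its error rises to $12/64$. It can rise no further, because each of the three pairs is jointly wrong with probability only $4/64$.

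**Contributions.**

1. We prove the closed formula, including its tightness, for all feasible error rates and differences, using the flip just described (Section 4.1).

2. We prove both linear programming characterizations of Mazzetto et al., including the fact that every feasible solution is realized by classifiers. This argument is standard, and we include it so that the whole theorem is covered (Sections 4.1 and 4.2).

3. We make explicit the conventions under which these results are equalities, and show that none can be dropped. The upper bounds need none of them (Section 3).

## 2 RELATED WORK

The closest work is the original proof of Mazzetto et al. (2021), whose propositions we number as in the version submitted to AISTATS. That proof passes to a linear program with eight unknowns, solves its seven equations in terms of one parameter, and optimizes the parameter subject to the eight sign constraints. Inclusion–exclusion offers a variant, but it leaves open how small the probability of three simultaneous errors can be, which is the same problem. We know of no simpler earlier proof. Our flip moves along the segment that their calculation parametrizes, but we never need to compute that segment or show that it contains every solution.

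Bounding the probability of one event from the probabilities of others is a problem of Boole, and its formulation as a linear program is due to Hailperin (1965). Kuncheva et al. (2003) studied extremal joint distributions for majority voting, and Narasimhamurthy (2005) applied linear programming to the same question. Balsubramani and Freund (2015) and Arachie and Huang (2019) fix the labelers and let an adversary choose the true labels. We adopt their viewpoint in Section 4.2.

The ingredients of our proof are classical. The union bound over pairs is the usual first step in analyzing a majority of three (Simon, 2015; Rawal and Zhivotovskiy, 2026). The flip works because the uniform distributions on the odd and on the even strings of three bits have the same pairwise marginals. This fact underlies Bernstein's example of pairwise independent events, and also the linear dependence among the cuts of a four-point set (Bandelt and Dress, 1992; Deza and Laurent, 1997). Our contribution is to notice that the four odd error patterns are exactly the obstructions to equality in four elementary bounds.

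## 3 PRELIMINARIES

**Problem definition:** Probabilities refer to a distribution $\mathcal D$ on a domain $\mathcal X$, and a classifier is a measurable map $\mathcal X\to\{0,1\}$. Write $d(f,g)=\mathbb P(f\ne g)$. The target is a classifier $y$, and the error of $f$ is $\varepsilon(f)=d(f,y)$. The labelers $\ell_1,\dots,\ell_n$ have error rates $\epsilon_i=\varepsilon(\ell_i)$ and differences $\mathrm D_{ij}=d(\ell_i,\ell_j)$. The *worst-case error* of a majority vote is its largest error over all sets of labelers that share these statistics with the given set.

For three labelers, the formula of Mazzetto et al. says that the worst-case error is

$$\epsilon_1+\epsilon_2+\epsilon_3-\frac{\mathrm D_{12}+\mathrm D_{13}+\mathrm D_{23}}2-2q, \tag{1}$$

where

$$2q=\max\Big\{0,\ \max_{\{i,j,k\}=\{1,2,3\}}\big(\epsilon_j+\epsilon_k-\mathrm D_{ij}-\mathrm D_{ik}\big)\Big\}.$$

**The triangle inequality:** Any three classifiers satisfy

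$$d(f,g)+d(f,h)-d(g,h)=2\,\mathbb P(f\ne g=h). \tag{2}$$

Indeed, where $g\neq h$, exactly one of them differs from $f$, and the contribution to the left side is $0$. Where $g=h$, the contribution is $2$ if $f$ differs from them and $0$ otherwise.

**Upper bounds vs. equalities:** All our upper bounds hold for every distribution, every target, and every odd subset of a larger pool of labelers. For tightness we use three conventions, which the original linear programs use implicitly.

- **(C1)** Probability mass can be divided: every event $A$ has a measurable subset of each probability in $[0,\mathbb P(A)]$. Every atomless distribution has this property (Sierpiński, 1922). If the worst case also ranges over the domain and distribution, this is no restriction, since we may pass to $\mathcal X\times[0,1]$ with an independent uniform coordinate.
- **(C2)** When the voters are selected from a larger pool, only the statistics of the voters are prescribed.
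- **(C3)** When the output distribution is prescribed (Section 4.2 only), the worst case also ranges over the unknown target.

**Proposition 1.** *Without (C1), or without (C2), the worst-case error can be strictly smaller than (1). Without (C3), it can be strictly smaller than the value of the program in Section 4.2.*

*Proof.* See Section 6. □

## 4 METHODS

### 4.1 Pairwise Differences

Let $m$ be the majority vote of $\ell_1,\ell_2,\ell_3$. For $\{i,j,k\}=\{1,2,3\}$, let $u_i=d(\ell_i,m)$ be the probability that $\ell_i$ is outvoted, and let $v_i$ be the probability that $\ell_j$ and $\ell_k$ are both wrong. Applying (2) to $(\ell_i,\ell_j,\ell_k)$ and to $(y,\ell_j,\ell_k)$ shows that the statistics determine both:

$$u_i=\frac{\mathrm D_{ij}+\mathrm D_{ik}-\mathrm D_{jk}}2,\qquad v_i=\frac{\epsilon_j+\epsilon_k-\mathrm D_{jk}}2 .$$

**Proposition 2.** *The worst-case error of the majority vote of three labelers is*

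$$\min\{\,v_1+v_2+v_3,\ \ \epsilon_1+u_1,\ \ \epsilon_2+u_2,\ \ \epsilon_3+u_3\,\}. \tag{3}$$

This is formula (1): the sum $v_1+v_2+v_3$ equals (1) without the term $-2q$, and subtracting $\epsilon_i+u_i$ from it leaves $\epsilon_j+\epsilon_k-\mathrm D_{ij}-\mathrm D_{ik}$.

*Proof.* Let $A_0$ be the event that all three labelers are wrong. For $i=1,2,3$, let $A_i$ be the event that only $\ell_i$ is wrong.

*Four bounds.* The majority is wrong exactly when some pair of labelers is wrong, so the union bound gives $\varepsilon(m)\le v_1+v_2+v_3$. The three events in this union overlap only on $A_0$, so equality holds if $\mathbb P(A_0)=0$. The triangle inequality (2) for $(\ell_i,y,m)$ gives $\varepsilon(m)\le\epsilon_i+u_i$. Since $\{\ell_i\ne y=m\}=A_i$, equality holds if $\mathbb P(A_i)=0$.

*One flip.* It remains to make one of the four disjoint events $A_0,\dots,A_3$ null without changing the statistics. Let $t$ be the least of their probabilities. Choose a piece of probability $t$ in each, and flip all three labelers on these pieces.

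The differences do not change, because the labelers are flipped together. The error rates do not change, because $\ell_i$ was wrong on the pieces of $A_0$ and $A_i$ and right on the other two. Each flipped point had one or three errors and now has two or none, so it belongs to none of the four events. Thus each event has lost mass $t$, and one of them is now null. □

Form (3) also shows when voting is worthwhile. Since $u_i\ge0$, the worst-case error is strictly below that of the best labeler if and only if $v_1+v_2+v_3<\min_i\epsilon_i$. In that case the union bound alone is the exact answer.

We now turn to any number of labelers. Let $\mathcal I\subseteq\{1,\dots,n\}$ be a set of voters of odd size. A vector $a\in\{0,1\}^n$ records which labelers are correct, with $a_i=1$ meaning $\ell_i=y$. Over probability vectors $(p_a)_{a\in\{0,1\}^n}$, consider the program

$$\text{maximize}\sum_{a:\ \sum_{i\in\mathcal I}a_i<|\mathcal I|/2}p_a\qquad\text{subject to}\quad\sum_{a:\,a_i=0}p_a=\epsilon_i\quad(i=1,\dots,n). \tag{4}$$

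**Proposition 3.** *Given the error rates and differences of all $n$ labelers, the worst-case error of the majority vote over $\mathcal I$ is the value of (4) under the additional constraints*

$$\sum_{a:\,a_i\ne a_j}p_a=\mathrm D_{ij}\qquad(i\ne j).$$

*Proof.* See Section 6. □

Discarding the labelers outside $\mathcal I$, as in (C2), gives Proposition 4 of Mazzetto et al. Keeping them gives the exact answer when (C2) is not adopted.

### 4.2 Output Distribution

Unlabeled data also reveals the distribution of the output vector $\vec\ell=(\ell_1,\dots,\ell_n)$. Write $h_a=\mathbb P(\vec\ell=a)$, and let $\bar a$ be the bitwise complement of $a$.

**Proposition 4.** *Given the error rates and the output distribution, the worst-case error of the majority vote over $\mathcal I$ is the value of (4) under the additional constraints*

$$p_a+p_{\bar a}=h_a+h_{\bar a}\qquad(a\in\{0,1\}^n).$$

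*It is attained by changing only the target. For $n=|\mathcal I|=3$, it equals (3).*

*Proof.* See Section 6. □

Under (C2), the first assertion is Proposition 6 of Mazzetto et al. The other two show that, for three labelers, even knowing every output on every input does not improve the guarantee obtained from their differences.

## 5 CONCLUSION

A majority of three obeys one union bound and three triangle inequalities. Each is slack only because of one error pattern, and equal masses of these four patterns can be flipped away without changing any error rate or difference. The best of the four bounds is therefore the exact worst-case error.

## References

Arachie, C. and Huang, B. (2019). Adversarial label learning. In *AAAI Conference on Artificial Intelligence*.

Balsubramani, A. and Freund, Y. (2015). Optimally combining classifiers using unlabeled data. In *Conference on Learning Theory (COLT)*.

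Bandelt, H.-J. and Dress, A. W. M. (1992). A canonical decomposition theory for metrics on a finite set. *Advances in Mathematics*, 92:47–105.

Deza, M. and Laurent, M. (1997). *Geometry of Cuts and Metrics*. Springer.

Hailperin, T. (1965). Best possible inequalities for the probability of a logical function of events. *American Mathematical Monthly*, 72:343–359.

Kuncheva, L. I., Whitaker, C. J., Shipp, C. A., and Duin, R. P. W. (2003). Limits on the majority vote accuracy in classifier fusion. *Pattern Analysis and Applications*, 6:22–31.

Mazzetto, A., Sam, D., Park, A., Upfal, E., and Bach, S. H. (2021). Semi-supervised aggregation of dependent weak supervision sources with performance guarantees. In *Artificial Intelligence and Statistics (AISTATS)*, PMLR 130:3196–3204.

Narasimhamurthy, A. (2005). Theoretical bounds of majority voting performance for a binary classification problem. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27:1988–1995.

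Rawal, D. and Zhivotovskiy, N. (2026). Majority-of-three is optimal. arXiv:2606.13614.

Sierpiński, W. (1922). Sur les fonctions d'ensemble additives et continues. *Fundamenta Mathematicae*, 3:240–246.

Simon, H. U. (2015). An almost optimal PAC algorithm. In *Conference on Learning Theory (COLT)*.

# Appendix

## 6 DEFERRED PROOFS

The proof of Proposition 2 uses nothing from this section.

*Proof.* **(Proposition 1)** For (C1), take five points $x_0,\dots,x_4$ with $\mathbb P(x_s)=2^s/31$. For $i=1,2,3$, let $\ell_i$ be wrong exactly on $\{x_0,x_i\}$. Each subset of this domain is determined by its probability, so the error rates determine the three error sets. The majority must therefore have error $1/31$. But $v_i=1/31$ and $\epsilon_i\ge3/31$, so (3) equals $3/31$.

For (C2), take three labelers that err independently with probability $1/4$. Their majority has error $5/32$, while (3) equals $3/16$. Add this majority to the pool as $\ell_4$. Then $\epsilon_4=5/32$, and $\mathrm D_{i4}+\mathrm D_{j4}=\mathrm D_{ij}$ for distinct $i,j\le3$. By (2), in any pool with these statistics, $\ell_4$ almost surely agrees with $\ell_i$ and $\ell_j$ wherever they agree with each other. Hence $\ell_4$ is almost surely the majority of the first three, whose error is forced to be $5/32$.

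For (C3), take the same three independent labelers and hold the target $y\equiv0$ fixed. The output distribution then forces the error of the majority to be $5/32$. By Proposition 4, the value of the program is $3/16$. □

*Proof.* **(Proposition 3)** Two labelers disagree if and only if exactly one of them is correct. So for any labelers with the given statistics, the distribution of their correctness vector is feasible, and its objective value is the error of the majority.

Conversely, let $p$ be feasible. By (C1), partition $\mathcal X$ into cells $C_a$ of probability $p_a$. On $C_a$, set $\ell_i=y$ if $a_i=1$, and $\ell_i=1-y$ otherwise. The correctness vector then has distribution $p$. These labelers therefore have the given statistics, and the error of their majority is the objective value of $p$. □

*Proof.* **(Proposition 4)** The correctness vector equals $\vec\ell$ where $y=1$, and the complement of $\vec\ell$ where $y=0$. It therefore lies in $\{a,\bar a\}$ exactly when $\vec\ell$ does. So its distribution is feasible, and its objective value is the error of the majority.

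Conversely, let $p$ be feasible and keep the given labelers. For each unordered pair $\{a,\bar a\}$, the event $\vec\ell\in\{a,\bar a\}$ has probability $p_a+p_{\bar a}$. By (C1), split it into cells $C_a$ and $C_{\bar a}$ of probabilities $p_a$ and $p_{\bar a}$. On each cell $C_b$, define the new target to be $1$ where $\vec\ell=b$ and $0$ where $\vec\ell=\bar b$. The correctness vector equals $b$ throughout $C_b$, so its distribution is $p$. This proves the first two assertions.

For three labelers, the output distribution determines the differences, so (3) is an upper bound. To attain it, take the four pieces in the proof of Proposition 2 and flip the target on them instead of the labelers. This has the same effect on which labelers are correct, and it leaves every output unchanged. □
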